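# Learning structured approximations: a short proof of the learning rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** A machine learning pipeline with a combinatorial optimization layer can be trained from instances alone, by minimizing a loss smoothed with Gaussian noise. Parmentier bounded the excess risk of this estimator using Rademacher complexity and chaining, and deduced an approximation ratio guarantee. We give a self-contained half-page proof. The Gaussian densities centered in a cube all lie below one function, whose integral is explicit. By Jensen's inequality, this integral plays the role of the number of hypotheses in the union bound for a finite class. The argument gives the theorem with constant $1$ instead of $24\sqrt\pi$, and improves its dependence on the dimension and on the strength of the perturbation.

## 1 Introduction

One way to build a heuristic for a hard combinatorial optimization problem is to let a statistical model choose the objective of an easy one. Given an instance $x$, a model $f_w$ with parameter $w\in\mathbb R^d$ predicts a vector $\theta=f_w(x)$. An efficient algorithm then solves

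$$\min_{y\in\mathcal Y(x)} g(y,\theta), \tag{CO-layer}$$

and its solution $y$ is decoded into a solution of the hard problem, of cost $c(y,x)$.

**Learning algorithm.** Parmentier (2025) chooses $w$ in a subset of $[-M,M]^d$ by minimizing the average normalized cost on $n$ instances, with $w$ perturbed by Gaussian noise of standard deviation $\sigma$. His main theorem states that, with probability at least $1-\delta$, the excess risk is at most

$$C\frac{Md}{\sigma\sqrt n}+\sqrt{\frac{2\log(2/\delta)}{n}},\qquad C=48\int_0^1\sqrt{-\log s}\,\mathrm ds=24\sqrt\pi. \tag{1}$$

It holds for any loss with values in $[0,1]$, however discontinuous.

**Related works.** The original proof shows that the perturbed loss is Lipschitz and estimates covering numbers. It then quotes Dudley's chaining theorem and the Rademacher excess risk bound, which rests on symmetrization and McDiarmid's inequality. Aubin-Frankowski et al. (2024) study a different model, in which $\theta$ is perturbed instead of $w$. Their statistical error is also inversely proportional to the noise level.

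Our proof combines two existing ideas. The first is to integrate an exponential moment over the parameter before applying Markov's inequality. It comes from PAC-Bayesian theory (McAllester, 1999; Catoni, 2007), where Gaussian perturbations are standard (Langford and Shawe-Taylor, 2002; Honorio and Jaakkola, 2016). One can also derive (1) from that theory, and even a better bound when $M$ is much smaller than $\sigma$. This requires a prior, the Donsker–Varadhan inequality and a relative entropy computation. We replace these three steps by a pointwise bound on the densities.

The second idea is to measure a family of densities by the integral of its upper envelope. It is due to Shtarkov (1987). Grünwald and Mehta (2019) bound excess risks with such integrals over the sample space, and Mourtada (2023) studies the Gaussian case. The closest works are those on maximal leakage. Esposito et al. (2021) use the envelope integral in tail bounds for a single random output of a learning algorithm, and Issa et al. (2023) compute it for a cube with additive noise. Our constant $N$ below is the one they obtain. Bound (1) concerns the average over the noise rather than a single draw, and Jensen's inequality handles this difference.

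**Contributions.**

1. We give a direct proof of (1), with $C=1$. Its only concentration tool is Hoeffding's lemma, which we prove in two lines. No result of the works above is used.
2. The same proof gives an excess risk of order $\sqrt{d\log(1+M/\sigma)/n}$, plus a confidence term.
3. We recover the approximation ratio theorem, and improve its rate from about $n^{-1/4}$ to $\sqrt{\log(n)/n}$.

Section 2 recalls the learning problem. Section 3 states the two theorems and deduces the second from the first. The new proof is in Appendix A.

## 2 Learning by experience

Costs are non-negative, and $u(x)>0$ is a normalization of instance $x$. The loss of the pipeline is

$$\ell(x,w)=\frac1{u(x)}\max\Big\{c(y,x)\colon y\in\operatorname*{argmin}_{\tilde y\in\mathcal Y(x)}g\big(\tilde y,f_w(x)\big)\Big\}. \tag{2}$$

Let $Z$ be a standard Gaussian vector in $\mathbb R^d$ and let $\sigma>0$. Given instances $x_1,\dots,x_n$ and a parameter set $W$, the regularized learning problem is

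$$\min_{w\in W}\ \frac1n\sum_{i=1}^n\mathbb E_Z\,\ell(x_i,w+\sigma Z).$$

## 3 Learning rate and approximation ratio

The learning rate depends only on the boundedness of the loss, so we state it in general. The pipeline returns in Section 3.2.

### 3.1 Learning with perturbed bounded losses

Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d. random variables in a space $\Xi$, and let $\ell\colon\Xi\times\mathbb R^d\to[0,1]$ be measurable. (Remark 2 shows that joint measurability can be dropped.) Define

$$\ell^{\mathrm{pert}}(\xi,w)=\mathbb E_Z\,\ell(\xi,w+\sigma Z),\qquad L(w)=\mathbb E\,\ell^{\mathrm{pert}}(\xi,w),\qquad \hat L_n(w)=\frac1n\sum_{i=1}^n\ell^{\mathrm{pert}}(\xi_i,w).$$

Let $W\subseteq\mathbb R^d$ be non-empty and compact. Let $w^*$ minimize $L$ on $W$, and let $\hat w_n$ minimize $\hat L_n$ on $W$.

**Theorem 1.** *Assume $W\subseteq[-M,M]^d$, and let $N=\big(1+\sqrt{2/\pi}\,M/\sigma\big)^d$. For every $0<\delta<1$, with probability at least $1-\delta$,*

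$$L(\hat w_n)-L(w^*)\ \le\ \sqrt{\frac{2\log(N/\delta)}{n}}\ \le\ \frac{Md}{\sigma\sqrt n}+\sqrt{\frac{2\log(2/\delta)}{n}}. \tag{3}$$

Since $C\ge1$, this contains (1), which is Theorem 2 in the arXiv version of Parmentier (2025). The covering step in that version is written for the Euclidean ball of radius $M$. Our proof, in Appendix A, treats the whole cube allowed by the statement.

**Influence of the perturbation.** The middle term of (3) is the usual bound for a class of $N$ hypotheses. For fixed $M/\sigma$ and $\delta$, it is $O(\sqrt{d/n})$, whereas (1) is of order $d/\sqrt n$. Parmentier asks for a learning method that avoids this extra factor $\sqrt d$. Theorem 1 shows that his estimator already does.

### 3.2 Approximation ratio of the structured approximation

We now take for $\xi$ a random instance $x$, and for $\ell$ the loss (2), assumed to have values in $[0,1]$. Let $\mathcal I(x)$ index the coordinates of $\theta$. Write $d(x)=|\mathcal I(x)|$ and $c^*(x)=\min_{y\in\mathcal Y(x)}c(y,x)$.

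**Theorem 2.** *In the setting of Theorem 1, assume that there are $\tilde w\in W$, constants $a,b,\kappa_\phi>0$ and $\beta\in\{1,2\}$ such that, for almost every $x$:*

1. *$f_w(x)=\big(\langle w|\phi(i,x)\rangle\big)_{i\in\mathcal I(x)}$, with $\|\phi(i,x)\|_2\le\kappa_\phi$;*
2. *for every $p\in\mathbb R^{d(x)}$, every minimizer $y$ of $g(\cdot,f_{\tilde w}(x)+p)$ on $\mathcal Y(x)$ satisfies $c(y,x)-c^*(x)\le a\,u(x)+b\|p\|_\beta$.*

*Then, with probability at least $1-\delta$,*

$$L(\hat w_n)-\mathbb E\Big[\frac{c^*(x)}{u(x)}\Big]\le\sqrt{\frac{2\log(N/\delta)}{n}}+a+b\sigma\kappa_\phi\,\mathbb E\Big[\frac{d(x)^{1/\beta}}{u(x)}\Big]. \tag{4}$$

This contains Parmentier's Theorem 3, which has (1) as first term and an additional factor $\sqrt d$ in the last term. The condition $\tilde w\in W$ is implicit in his statement and used in his proof.

**Approximation ratio guarantee.** Suppose that the last expectation in (4) is finite. With $\sigma=n^{-1/2}$, $\delta=1/n$ and the other quantities fixed, the bound is $a+O\big(\sqrt{\log(n)/n}\big)$. The original bound approaches $a$ no faster than $n^{-1/4}$, whatever the choice of $\sigma$.

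**Proof of Theorem 2.** Fix $x$ and let $p=f_{\tilde w+\sigma Z}(x)-f_{\tilde w}(x)$. Each coordinate $p_i=\sigma\langle Z|\phi(i,x)\rangle$ has second moment at most $\sigma^2\kappa_\phi^2$. Since $1\le\beta\le2$, Jensen's inequality gives

$$\mathbb E_Z\|p\|_\beta\le\Big(\sum_i\mathbb E_Z|p_i|^\beta\Big)^{1/\beta}\le\sigma\kappa_\phi\,d(x)^{1/\beta}.$$

By the second hypothesis, $\ell(x,\tilde w+\sigma Z)\le c^*(x)/u(x)+a+b\|p\|_\beta/u(x)$. Averaging over $Z$ and $x$ yields

$$L(w^*)\le L(\tilde w)\le\mathbb E\Big[\frac{c^*(x)}{u(x)}\Big]+a+b\sigma\kappa_\phi\,\mathbb E\Big[\frac{d(x)^{1/\beta}}{u(x)}\Big].$$

Adding the first inequality of (3) gives (4). ∎

## 4 Conclusion

After perturbation, any bounded loss on a cube obeys the excess risk bound of a finite class with $N$ elements, with nearly the same proof. Both of Parmentier's guarantees follow without Lipschitz estimates, covering numbers, symmetrization or chaining. Like the original results, ours concern the exact perturbed loss, and do not cover its sample average approximation in $Z$.

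## A Proof of Theorem 1

### A.1 Background on bounded random variables

**Lemma 3** (Hoeffding, 1963). *If $|Y|\le1$, then $\mathbb E\,e^{s(Y-\mathbb EY)}\le e^{s^2/2}$ for every real $s$.*

*Proof.* The function $\psi(s)=\log\mathbb E\,e^{sY}$ satisfies $\psi(0)=0$, $\psi'(0)=\mathbb EY$ and $\psi''(s)\le\mathbb E[Y^2e^{sY}]/\mathbb E[e^{sY}]\le1$. Hence $\psi(s)\le s\,\mathbb EY+s^2/2$. ∎

### A.2 Proof of Theorem 1

Let $t=\sqrt{2\log(N/\delta)}>0$. Integrals are over $v\in\mathbb R^d$.

**The envelope.** Let $\rho$ be the density of $\mathcal N(0,\sigma^2)$ on $\mathbb R$, and $q_w$ the density of $w+\sigma Z$. For $w\in W$ we have $|v_j-w_j|\ge\max(|v_j|-M,0)$, so

$$q_w(v)=\prod_{j=1}^d\rho(v_j-w_j)\ \le\ \bar q(v):=\prod_{j=1}^d\rho\big(\max(|v_j|-M,0)\big).$$

Each factor of $\bar q$ is a Gaussian bell cut at its top, with a flat piece of length $2M$ inserted. Hence $\int\bar q=(1+2M\rho(0))^d=N$.

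**A fixed parameter.** For $v\in\mathbb R^d$, let

$$Y_i(v)=\ell^{\mathrm{pert}}(\xi_i,w^*)-\ell(\xi_i,v),\qquad D(v)=\frac1{\sqrt n}\sum_{i=1}^n\big(Y_i(v)-\mathbb EY_i(v)\big).$$

The variables $Y_1(v),\dots,Y_n(v)$ are independent and lie in $[-1,1]$. Lemma 3 with $s=t/\sqrt n$ gives $\mathbb E\,e^{tD(v)}\le e^{t^2/2}$.

**All parameters at once.** By Fubini's theorem,

$$G(w):=\sqrt n\,\big[L(w)-L(w^*)-\hat L_n(w)+\hat L_n(w^*)\big]=\int D\,q_w .$$

By Jensen's inequality, for every $w\in W$,

$$e^{tG(w)}\le\int e^{tD}q_w\le\int e^{tD}\,\bar q=:U .$$

The variable $U$ does not depend on $w$, and $\mathbb EU\le Ne^{t^2/2}=\delta e^{t^2}$. By Markov's inequality, $U\le e^{t^2}$ with probability at least $1-\delta$. On that event,

$$G(w)\le t\quad\text{for all }w\in W. \tag{5}$$

Taking $w=\hat w_n$ and using $\hat L_n(\hat w_n)\le\hat L_n(w^*)$ gives the first inequality of (3).

For the second, let $A=Md/\sigma$ and $B=\sqrt{2\log(2/\delta)}$. Since $\log N\le A$ and $B\ge1$, we have $t^2\le2A+B^2\le(A+B)^2$. ∎

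**Remark 1 (extensions).** By (5), minimizing $\hat L_n$ only up to an error $\gamma$ adds $\gamma$ to the bounds. The first inequality of (3) also holds for any noise with i.i.d. coordinates whose density $\rho$ is bounded, even and non-increasing on $[0,\infty)$, with $N=(1+2M\rho(0))^d$. The proof is unchanged.

**Remark 2 (measurability).** Fubini's theorem uses the joint measurability of $\ell$. The theorem remains true if we assume only what is needed to define $L$: each $\ell(\xi,\cdot)$ is measurable, and so is $\ell^{\mathrm{pert}}(\cdot,w)$ for each $w\in W$.

Indeed, $F(\xi)=\ell^{\mathrm{pert}}(\xi,\cdot)$ is continuous on $W$ by dominated convergence, since $q_w\le\bar q$. The space of continuous functions on $W$ is separable, so some sequence $(F(\zeta_k))_k$ is dense in the range of $F$. Given $\varepsilon>0$, let $k(\xi)$ be the first $k$ with $\|F(\xi)-F(\zeta_k)\|_\infty\le\varepsilon$. This index is measurable, because the norm is a supremum over a countable dense subset of $W$.

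The loss $(\xi,v)\mapsto\ell(\zeta_{k(\xi)},v)$ is then jointly measurable, and its perturbed loss is within $\varepsilon$ of $\ell^{\mathrm{pert}}$ on $\Xi\times W$. The proof of (5) does not use the optimality of $w^*$, so it applies to this loss with the same $w^*$. Hence $\mathbb P\big(\sup_W G>t+4\varepsilon\sqrt n\big)\le\delta$. Letting $\varepsilon\to0$ gives (5) for $\ell$.
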